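# Steady Connectivity under STDP: A Short Proof in the Complex Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-timing-dependent plasticity (STDP) can record the temporal order of a stimulus in the antisymmetric part of a connectivity matrix. Yoon and Kim proved that a linear firing-rate network with delayed STDP and harmonic input has a periodic solution with constant connectivity, both supported on a "memory plane". In this work, we give a short proof of their theorem by treating that plane as the field of complex numbers. The connectivity becomes an imaginary number, the activity a sum of two circular motions, and the learning rule a scalar equation solved by the intermediate value theorem. The proof produces the closed form of the solution and includes degenerate inputs. We also give brief proofs of the accompanying theorems on retrieval and on optimal sampling times.

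## Introduction

Under spike-timing-dependent plasticity (STDP), a synapse grows or weakens depending on which of its two neurons fires first [1]. When the two effects balance, the resulting change in connectivity is antisymmetric. Symmetric networks store memories as fixed points [2], whereas antisymmetric connections generate rotation. Susman, Brenner and Barak [3] showed how STDP can use this to store a planar stimulus as a pair of imaginary eigenvalues.

Yoon and Kim [4] made this mechanism exact in a delay differential model, which they also applied to images and sentences [5]. Their main theorem provides a periodic orbit on the plane of the input, along which the connectivity does not change. Their proof, the only one we know, announces a formula and verifies it in a non-orthogonal real basis. It uses a lemma with eight identities for four auxiliary functions, four further trigonometric identities, and relations among six antisymmetric matrices. The central expansion is left to the reader.

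In this work, we replace that verification by a single product of complex numbers. The whole proof is Appendix A1, and it uses no result from [4]. It also settles two small points that are not treated there: the scalar equation for the connectivity always has a real root, and the theorem remains true when the plane collapses to a line or a point.

The tools are familiar. Splitting an elliptical motion into two counter-rotating circles is classical, and is known in time-series analysis as the rotary-component method [6]. Complex amplitudes were used for timing-dependent learning by Scarpetta, Zhaoping and Hertz [7]. Vilimelis Aceituno [8] reduced a linearized ring network with STDP to a cubic self-consistency equation in the Fourier domain, and Reich et al. [9] computed equilibrium weights of a delayed neural field by related means. Those papers concern other models. For the present model, the theorems and the idea of reducing to one scalar equation belong to [4]. Our contribution is the shorter derivation.

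## Model Setups

### Linear Network with Delayed STDP

For $\mathbf y,\mathbf z\in\mathbb R^N$, write $\mathbf y\wedge\mathbf z=\mathbf y\mathbf z^\top-\mathbf z\mathbf y^\top$. The model of [4] couples an activity vector $\mathbf x(t)\in\mathbb R^N$ to a connectivity matrix $\mathbf W(t)\in\mathbb R^{N\times N}$ by

$$
\boxed{\;\dot{\mathbf x}=-\mathbf x+\mathbf W\mathbf x+\mathbf b(t),\qquad
\dot{\mathbf W}=-\gamma\mathbf W+\rho\,\mathbf x\wedge\mathbf x_\tau,\;}\tag{1}
$$

where $\mathbf x_\tau(t)=\mathbf x(t-\tau)$. The decay rate $\gamma$ and the delay $\tau$ are positive. The learning rate $\rho$ may be any real number.

### Inputs for Storage and Retrieval

During storage, arbitrary vectors $\mathbf m_1,\dots,\mathbf m_n\in\mathbb R^N$ are presented at a common frequency $\omega>0$:

$$
\boxed{\;\mathbf b(t)=\sum_{j=1}^n\sin(\omega t-\xi_j)\,\mathbf m_j,\qquad 0\le\xi_1<\dots<\xi_n<\pi.\;}\tag{2}
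$$

During retrieval, the connectivity is frozen at a stored value $\mathbf W^*$, and one cue $\mathbf m_c\in\mathbb R^N$ drives the network:

$$
\boxed{\;\dot{\mathbf x}=-\mathbf x+\mathbf W^*\mathbf x+\sin(\omega t)\,\mathbf m_c.\;}\tag{3}
$$

## Steady Learning on the Memory Plane

The subtraction formula for the sine turns Eq. (2) into

$$
\mathbf b(t)=\cos(\omega t)\,\mathbf u+\sin(\omega t)\,\mathbf v,\qquad
\mathbf u=-\sum_j\sin\xi_j\,\mathbf m_j,\quad
\mathbf v=\sum_j\cos\xi_j\,\mathbf m_j.\tag{4}
$$

The space $S=\operatorname{Span}\{\mathbf u,\mathbf v\}$ is the **memory plane**, and we allow $\dim S<2$. Put $\wedge^2(S)=\{\mathbf y\wedge\mathbf z:\mathbf y,\mathbf z\in S\}$. The main result of [4] is the following.

> **Theorem 1.** (Existence of Steady Connectivity) *There are a constant matrix $\mathbf W^*\in\wedge^2(S)$ and a $2\pi/\omega$-periodic function $\mathbf x^*:\mathbb R\to S$ that together solve Eq. (1) with input (2).*

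The proof in Appendix A1 is explicit. When $\dim S=2$, the solution is given by Eq. (6), with $\lambda$ any real root of Eq. (7).

Appendix B contains two supplements, neither of which is needed for the proof. The first translates the solution into the formulas of [4], and shows that for $\dim S=2$ the matrix $\mathbf W^*$ is nonzero exactly when $\rho\sin\omega\tau\ne0$. The second shows that for $\dim S=2$ the construction finds every periodic solution with constant connectivity, and that there are at most five.

## Retrieval from a Cue

Let $\mathcal M=\operatorname{Span}\{\mathbf m_1,\dots,\mathbf m_n\}$, which contains $S$. As in [4], the **retrievable** states are the nonzero elements of $\mathcal M$. The formula that proves Theorem 1 also gives the response to a cue.

> **Theorem 2.** (Retrieval Times) *Let $\mathbf W^*\in\wedge^2(S)$. All solutions of Eq. (3) converge to one periodic solution $\mathbf x_r^*$, which has the following properties.*
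>
> *(i) If $\mathbf m_c\in\mathcal M$, then $\mathbf x_r^*$ stays in $\mathcal M$.*
>
> *(ii) If $\mathbf W^*\neq\mathbf 0$ and $\mathbf m_c\notin S^\perp$, then $\mathbf x_r^*$ is retrievable at each time $t^\dagger=(\arctan\omega+k\pi)/\omega$, $k\in\mathbb Z$.*
>
> *(iii) If $\mathbf m_c\in S^\perp\setminus\mathcal M$, then $\mathbf x_r^*$ is retrievable at no time.*

The condition $\mathbf W^*\ne\mathbf 0$ is implicit in [4], where $\mathbf W^*$ is taken to have rank two. The proof in Appendix A2 shows that it is necessary.

The last theorem of [4] concerns the angles $\theta_j$ between the vectors $\mathbf m_j$ and the memory plane. It is proved in Appendix A3.

> **Theorem 3.** (Optimal Sampling Times) *Let $n\ge2$, and let the $\mathbf m_j$ be orthogonal with a common nonzero length. Then $\frac1n\sum_j\cos\theta_j\le\sqrt{2/n}$. Equality holds for $\xi_j=\alpha+(j-1)\pi/n$ with $0\le\alpha<\pi/n$.*

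## Discussion

Eq. (7) explains why a steady connectivity exists. The harmonic response traces an ellipse, and the signed area spanned by the present and delayed states is constant along it. The STDP term depends only on this area. An antisymmetric connectivity shifts the resonant frequency but leaves the damping unchanged, so the area stays bounded however strong the connections are. The decay term grows linearly with their strength, and the two must balance somewhere.

Theorem 1 is an existence statement. Whether the solution attracts nearby trajectories of Eq. (1) is a separate question, studied numerically in [4] and not addressed here.

## Appendix A: Proofs of the Theorems

### *A1: Proof of Theorem 1*

Suppose that $\dim S=2$. Choose an orthonormal basis $\mathbf e_1,\mathbf e_2$ of $S$, and represent $\mathbf y=y_1\mathbf e_1+y_2\mathbf e_2$ by the complex number $y=y_1+iy_2$. The matrix $\mathbf J=\mathbf e_2\wedge\mathbf e_1$ sends $\mathbf e_1$ to $\mathbf e_2$ and $\mathbf e_2$ to $-\mathbf e_1$, so it acts on $S$ as multiplication by $i$. By bilinearity,

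$$
\mathbf y\wedge\mathbf z=(y_2z_1-y_1z_2)\,\mathbf J=\operatorname{Im}(y\bar z)\,\mathbf J\qquad(\mathbf y,\mathbf z\in S).\tag{5}
$$

Take $\mathbf W=\lambda\mathbf J\in\wedge^2(S)$ with $\lambda\in\mathbb R$. On $S$, the first equation of (1) reads

$$
\dot x+(1-i\lambda)x=u\cos\omega t+v\sin\omega t=\tfrac12(u-iv)e^{i\omega t}+\tfrac12(u+iv)e^{-i\omega t}.
$$

Matching exponentials gives the periodic solution

$$
\boxed{\;x=Ae^{i\omega t}+Be^{-i\omega t},\qquad
A=\frac{u-iv}{2\,(1+i(\omega-\lambda))},\quad
B=\frac{u+iv}{2\,(1-i(\omega+\lambda))}.\;}\tag{6}
$$

For this solution,

$$
x\,\overline{x_\tau}=|A|^2e^{i\omega\tau}+|B|^2e^{-i\omega\tau}+2\operatorname{Re}\!\big(A\bar B\,e^{i\omega(2t-\tau)}\big).
$$

The only time-dependent term is real. By Eq. (5), the second equation of (1) therefore holds if and only if

$$
\boxed{\;\gamma\lambda=\rho\sin(\omega\tau)\,\big(|A|^2-|B|^2\big).\;}\tag{7}
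$$

The denominators in Eq. (6) have modulus at least $2$, so the right side is a bounded continuous function of $\lambda$. The left side tends to $\pm\infty$ as $\lambda\to\pm\infty$. The intermediate value theorem gives a root, and with it the required solution.

If $\dim S\le1$, take $\mathbf W^*=\mathbf 0$ and $\mathbf x^*=(\mathbf b-\dot{\mathbf b})/(1+\omega^2)\in S$. The first equation holds because $\ddot{\mathbf b}=-\omega^2\mathbf b$. The second holds because $\mathbf y\wedge\mathbf z=\mathbf 0$ for all $\mathbf y,\mathbf z\in S$. $\blacksquare$

### *A2: Proof of Theorem 2*

Since $\mathbf W^*$ is antisymmetric, the difference $\mathbf d$ of two solutions satisfies

$$
\tfrac{d}{dt}\|\mathbf d\|^2=2\,\mathbf d^\top(-\mathbf d+\mathbf W^*\mathbf d)=-2\|\mathbf d\|^2.\tag{8}
$$

Convergence therefore follows once we exhibit a periodic solution.

The function $s(t)=(\sin\omega t-\omega\cos\omega t)/(1+\omega^2)$ solves $\dot s+s=\sin\omega t$, and its zeros are the times $t^\dagger$. If $\mathbf W^*=\mathbf 0$, take $\mathbf x_r^*=s\,\mathbf m_c$. This satisfies (i) and (iii), and it vanishes at every $t^\dagger$.

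Otherwise $\dim S=2$, and $\mathbf W^*=\lambda\mathbf J$ with $\lambda\ne0$ by Eq. (5). Split $\mathbf m_c=\mathbf p+\mathbf q$ with $\mathbf p\in S$ and $\mathbf q\in S^\perp$. Since $\mathbf J\mathbf q=\mathbf 0$, a periodic solution is

$$
\mathbf x_r^*(t)=\mathbf y(t)+s(t)\,\mathbf q,
$$

where $\mathbf y(t)\in S$ is given by Eq. (6) with $(u,v)$ replaced by $(0,p)$.

In case (i), $\mathbf q=\mathbf m_c-\mathbf p\in\mathcal M$, so both terms lie in $\mathcal M$.

In case (ii), $p\ne0$ and $(\omega-\lambda)^2\ne(\omega+\lambda)^2$, so $|A|\ne|B|$. Hence $\mathbf y$ never vanishes, and $\mathbf x_r^*(t^\dagger)=\mathbf y(t^\dagger)\in S\setminus\{\mathbf 0\}$.

In case (iii), $\mathbf x_r^*=s\,\mathbf m_c$ is always either zero or outside $\mathcal M$. $\blacksquare$

### *A3: Proof of Theorem 3*

Rescale so that the $\mathbf m_j$ form an orthonormal basis of $\mathcal M$. For an orthonormal basis $\{\mathbf e_k\}$ of $S\subset\mathcal M$,

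$$
\sum_j\cos^2\theta_j=\sum_k\sum_j(\mathbf m_j^\top\mathbf e_k)^2=\dim S\le2.
$$

The Cauchy–Schwarz inequality gives the bound.

For equality we use the doubled-angle computation familiar from planar tight frames [10]. With the stated phases, the $n$th roots of unity sum to zero, so

$$
\|\mathbf v\|^2-\|\mathbf u\|^2-2i\,\mathbf u^\top\mathbf v=\sum_je^{2i\xi_j}=0.
$$

Also $\|\mathbf u\|^2+\|\mathbf v\|^2=n$. Thus $\mathbf u$ and $\mathbf v$ are orthogonal, each of squared length $n/2$. It follows that $\cos^2\theta_j=\frac2n(\sin^2\xi_j+\cos^2\xi_j)=\frac2n$ for every $j$. $\blacksquare$

## Appendix B: Supplements on the Periodic Solution

Throughout this appendix, $\dim S=2$.

### *B1: Recovery of the Formulas of Yoon and Kim*

As in [4, Appendix B2], set

$$
\eta_1=\|\mathbf u\|,\quad \eta_2=\|\mathbf v\|,\quad
\mu=\frac{\mathbf u^\top\mathbf v}{\eta_1\eta_2},\quad
\Phi_\pm=1+(\omega\pm\lambda)^2,\quad
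\theta_\pm=\arctan(\omega\pm\lambda).
$$

Put $\sigma=\sqrt{1-\mu^2}>0$, and choose the basis so that $u=\eta_1$ and $v=\eta_2(\mu+i\sigma)$. By Eq. (5),

$$
\mathbf W^*=\lambda\mathbf J=\frac{\lambda}{\eta_1\eta_2\sigma}\,(\mathbf v\mathbf u^\top-\mathbf u\mathbf v^\top).
$$

Since $|u\mp iv|^2=\eta_1^2+\eta_2^2\pm2\eta_1\eta_2\sigma$, clearing denominators in Eq. (7) gives the quintic

$$
\gamma\lambda\,\Phi_-\Phi_+=\rho\sin(\omega\tau)\,Q(\lambda),\qquad
Q(\lambda)=\eta_1\eta_2\sigma(\lambda^2+\omega^2+1)+(\eta_1^2+\eta_2^2)\,\omega\lambda.\tag{9}
$$

Note that $Q(0)>0$. Hence a real root is nonzero exactly when $\rho\sin\omega\tau\ne0$. Moreover, $Q$ cannot vanish at a real root, since this would force $\lambda=0$. Dividing by $\gamma Q$ shows that Eq. (9) is equivalent to the equation $h(\lambda)=0$ of [4].

For the activity, let $E_-=e^{i(\omega t-\theta_-)}/\sqrt{\Phi_-}$ and $E_+=e^{-i(\omega t-\theta_+)}/\sqrt{\Phi_+}$. Define real functions $c_1,\dots,c_4$ by

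$$
c_1+ic_2=\frac{E_-+E_+}{2},\qquad c_3+ic_4=\frac{E_--E_+}{2i}.
$$

Eq. (6) then reads $x=(c_1+ic_2)u+(c_3+ic_4)v$. Substituting $\sigma\,iu=-\mu u+(\eta_1/\eta_2)v$ and $\sigma\,iv=-(\eta_2/\eta_1)u+\mu v$ gives

$$
\mathbf x^*=\Big(c_1-\frac{\mu}{\sigma}c_2-\frac{\eta_2}{\eta_1\sigma}c_4\Big)\mathbf u+\Big(c_3+\frac{\mu}{\sigma}c_4+\frac{\eta_1}{\eta_2\sigma}c_2\Big)\mathbf v.
$$

This is the formula of [4], with one misprint corrected. The definition of $c_4$ in Lemma B of that paper adds its two cosine terms. They should be subtracted, as the identity $\dot c_2=-\omega c_4$ stated there also requires.

### *B2: Completeness of the Construction*

Let $(\mathbf x,\mathbf W)$ solve Eq. (1), with $\mathbf x$ periodic and $\mathbf W$ constant. Then $\gamma\mathbf W=\rho\,\mathbf x\wedge\mathbf x_\tau$ at all times.

If $\mathbf W\ne\mathbf 0$, its range is a fixed plane $P$, spanned by $\mathbf x(t)$ and $\mathbf x_\tau(t)$ for every $t$. Hence $\mathbf b=\dot{\mathbf x}+\mathbf x-\mathbf W\mathbf x$ stays in $P$, which forces $P=S$. By Eq. (5), $\mathbf W=\lambda\mathbf J$ for some real $\lambda$. The same is trivially true if $\mathbf W=\mathbf 0$.

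The difference between $\mathbf x$ and the function in Eq. (6) satisfies Eq. (8) and is bounded on all of $\mathbb R$, so it is zero. The periodic solutions with constant connectivity therefore correspond one-to-one to the distinct real roots of Eq. (9). Their number is between one and five. $\blacksquare$
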